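\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cZ{\mathcal{Z}}
\def\one{\mathbf{1}}

\title{Domain Adaptation Under Drifting Backgrounds\\ Using Regions of Interest From the Source Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regions of interest, supplied as privileged information during training, make domain adaptation possible when source and target images do not overlap. The existing guarantee requires a fixed target domain and annotations from it. We show that both requirements can be removed if some detector in a class of VC dimension $d$ separates objects from target backgrounds. Our learner receives $2m$ objects cropped from source images. It then predicts on a stream of $n$ images, independent of that sample, and never sees a target label or annotation. Each image has at most $L$ objects, whose density ratio to the source, given the past, is at most $C$. Backgrounds are otherwise unrestricted: they may change in every image, depend on the objects, and contain infinitely many candidate regions. The expected number of images on which the learner fails to find exactly the objects is $O(d\log(em/d)(L+Cn/m))$ for $m\ge d$, with additive corrections when separation or overlap is imperfect. For bounded $L$, this gives a classification guarantee that is, in the worst case, within a logarithmic factor of what can be achieved by annotating every past target image. Target annotations do have computational value: assuming local pseudorandom generators, linear detectors can be adapted to a fixed target in polynomial time with them, but not without them.
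\end{abstract}

\section{Introduction}

A classifier trained on X-ray images from one hospital can fail at another because it has come to rely on markers and scanner artifacts instead of the pathology \citep{zech2018}. Standard guarantees of consistent unsupervised domain adaptation (UDA) do not cover this situation. They need the target inputs to be supported in the source domain \citep{bendavid2012}, and a new marker in the corner of every image is enough to violate that.

\citet{breitholtz2023} proposed a remedy based on privileged information (PI), which is available only in training \citep{vapnik2009}. In domain adaptation by learning using privileged information (DALUPI), annotators mark, for instance, the regions of interest in images from both domains. If these regions determine the label, it is enough that they overlap between the domains. The price is that annotation must be repeated at every new site, and again whenever a site changes its equipment.

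The same authors observed that boxes from the source alone improved transfer in one of their experiments, but their theory does not cover this case. We therefore ask: \emph{If the objects stay familiar and only their surroundings are new, does the target domain have to be annotated at all?}

Statistically, the answer is no, provided that the model class contains a detector that tells objects from surroundings. There need not even be a target distribution. This may be unexpected, since the learner gets no feedback, most of each image can be chosen by an adversary, and finite VC dimension does not suffice for adversarial online learning even with labels. Our contributions are as follows.
\begin{itemize}
\item We give an algorithm that adapts to a stream of unlabeled images by solving one risk minimization problem per image. For images with a bounded number of objects, under overlap of objects and separability, its expected number of mistakes is nearly linear in the VC dimension. The bound is independent of the number of candidate regions and of how the backgrounds drift (Theorem~\ref{thm:main}). With more source data, a variant also handles streams that react to its predictions (Proposition~\ref{prop:reactive}).
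\item We show that its long-run error rate is optimal up to a constant when $m\ge C^2d$, and that annotating the target would improve its worst-case guarantee by at most a factor $O(L\log(em/d))$ (Section~\ref{sec:stat}). Finite VC dimension, source annotations and access to past target images are all necessary in general (Sections~\ref{sec:stat}--\ref{sec:needed}).
\item Under a standard cryptographic assumption, we prove that target annotations give a superpolynomial computational advantage for linear detectors (Section~\ref{sec:comp}).
\end{itemize}

\section{Regions of Interest in Domain Adaptation}
\label{sec:setup}

Let $\cZ$ be a countable set of \emph{regions}, such as image crops. We identify an image with its set of candidate regions $X\subseteq\cZ$, which may be infinite. The privileged information is a subset $W\subseteq X$ of \emph{objects}, and $X\setminus W$ is the \emph{background}. Each object $z$ has a category $g^*(z)$, the same in all domains. The label $Y=\{g^*(z):z\in W\}$ lists the categories present. In the X-ray example, $X$ contains every box that can be drawn in the image, $W$ the boxes showing findings, and $Y$ the diagnoses.

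A \emph{detector} is a set $f\subseteq\cZ$. It accepts the regions in $f$, rejects the others, and returns $f\cap X$ on image $X$. We fix a class $\cF$ of detectors with VC dimension $d\ge1$, measured on single regions. Composing a detector with a region classifier $\hat g$ abstracts the Faster R-CNN model \citep{ren2015} that \citet{breitholtz2023} use for multiple regions of interest. All distributions below are discrete.

The learner receives $2m$ independent source objects with law $\cS$, together with their categories. These can be obtained by picking one box at random from each annotated source image that has one. It is then deployed on a random stream $(X_t,W_t)_{t=1}^n$. In round $t$ it sees $X_t$ and predicts $\hat W_t$ and $\hat Y_t$. It never observes $W_t$ or $Y_t$. We count localization and label mistakes,
\[
M_n=\sum_{t=1}^n\one[\hat W_t\ne W_t]\qquad\text{and}\qquad M_n^Y=\sum_{t=1}^n\one[\hat Y_t\ne Y_t]~.
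\]
We call a stream \emph{stationary} if it is i.i.d. This is the usual case of a single target domain, and we do not assume it.

\begin{assumption}[Stream]\label{as:stream}
The stream is independent of the source sample, and $|W_t|\le L$ for all $t$, where $L\ge1$ is a known integer.
\end{assumption}

Let $\cT_t(z)=\P(z\in W_t\mid (X_s,W_s)_{s<t})$ be the chance, given the past, that $z$ is an object of the next image.

\begin{assumption}[Object overlap]\label{as:overlap}
For some $C\ge1$, almost surely, $\cT_t(z)\le C\,\cS(z)$ for all $t$ and $z$.
\end{assumption}

For a stationary stream, a density ratio of at most $\rho$ for the whole set $W$ implies Assumption~\ref{as:overlap} with $C=\rho L$. The assumption also allows combinations of findings that never occur in the source, and prevalences that vary over time.

\begin{assumption}[Separability]\label{as:sep}
Some $f^*\in\cF$ has $\cS(f^*)=1$ and, almost surely, $f^*\cap X_t=W_t$ for all $t$.
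\end{assumption}

Separability is what we assume in place of target annotations. It says that a good detector exists, but the source data may be far from identifying it. Subject to these assumptions, the background of $X_t$ can be selected by an adversary who knows $f^*$, $\cS$, the past images and the current objects $W_t$. For example, a marker may accompany a disease in one month and its absence in the next. Table~\ref{tab:settings} compares our setting with its neighbors.

\begin{table}[t]
\centering
\caption{What the learner observes, and the worst-case expected number of label mistakes under Assumptions~\ref{as:stream}--\ref{as:sep}, with two categories and classes of VC dimension at most $d\le m$. The lower bounds hold for stationary streams with $L=1$. LUPI denotes learning using privileged information with no target data.}
\label{tab:settings}
\begin{tabular}{lccccl}
\toprule
Setting & \multicolumn{2}{c}{Source} & \multicolumn{2}{c}{Past target} & Mistakes in $n$ rounds\\
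 & $w$ & $y$ & $x$ & $w$ & \\
\midrule
UDA & & \checkmark & \checkmark & & at least $n/2$\\
LUPI & \checkmark & \checkmark & & & at least $n/3$\\
DALUPI & \checkmark & \checkmark & \checkmark & \checkmark & $\Omega(\min\{n,\ d(1+Cn/m)\})$\\
This work & \checkmark & \checkmark & \checkmark & & $O(d\log(em/d)\,(L+Cn/m))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{An Algorithm and Its Mistakes}
\label{sec:alg}

Among the detectors that accept the source objects, it is natural to prefer one that fires as rarely as possible on the target images. This is the principle of learning from positive and unlabeled examples \citep{liu2002}. Under drift it can fail on every image, since a detector may win by dropping the newest object (Proposition~\ref{prop:needed}).

Algorithm~\ref{alg:main} repairs it by splitting the source objects into two halves with opposite roles. The detector must accept nearly all of the \emph{guards}. It is \emph{penalized} for accepting the \emph{spies}, although they are known to be objects, and one spy costs more than all the objects of an image together. Any freedom that the class has to reject objects is then spent on the spies. The parameter $\alpha$ is the fraction of source objects that a good detector is allowed to miss. The algorithm does not use $C$, $d$ or $n$.

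\begin{algorithm}[t]
\caption{Adaptation with guards and spies.}
\label{alg:main}
\begin{algorithmic}[1]
\State Split the source objects into guards $a_1,\dots,a_m$ and spies $u_1,\dots,u_m$.
\State Set $\tau=2\alpha m+\log_2 m$ and $\cV=\{f\in\cF:|\{j:a_j\notin f\}|\le\tau\}$.
\For{$t=1,2,\dots$}
\State Receive $X_t$ and define $\ell_t(f)=\min\{|f\cap X_t|,\,L+1\}$.
\State Let $f_t$ be any minimizer over $\cV$ of $J_t(f)=\sum_{s\le t}\ell_s(f)+(L+1)\,|\{j:u_j\in f\}|$.
\State Output $\hat W_t=f_t\cap X_t$ (or $\emptyset$ if $\cV$ is empty) and $\hat Y_t=\{\hat g(z):z\in\hat W_t\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

We state the guarantee so that it also covers violations of overlap and separability. Let $\cF_\alpha=\{f\in\cF:\cS(f)\ge1-\alpha\}$. The clipped number of false alarms of a detector, and the object mass in excess of the ratio $C$, are
\[
B_n(f)=\sum_{t=1}^n\min\{|f\cap (X_t\setminus W_t)|,\,L+1\}\qquad\text{and}\qquad
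\Delta_n(C)=\E\sum_{t=1}^n\sum_{z}\big(\cT_t(z)-C\cS(z)\big)_+~.
\]
Throughout, $\Lambda=d\ln(4em/d)$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:stream} hold, let $m\ge d$, and let $\cF_\alpha$ be nonempty. For every $C\ge1$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\E[M_n]\le\E\Big[\min_{f\in\cF_\alpha}B_n(f)\Big]+\Big(L+1+\frac{2Cn}{m}\Big)(4\alpha m+6\Lambda)+2\Delta_n(C)~.
\end{equation}
In particular, under Assumptions~\ref{as:stream}--\ref{as:sep} and with $\alpha=0$,
\[
\E[M_n]\le 6\,d\ln\frac{4em}{d}\,\Big(L+1+\frac{2Cn}{m}\Big)~.
\]
\end{theorem}

\begin{proofsketch}
Call a region \emph{exposed} if it is rejected by a detector within $L$ of the current optimum. Every mistake either involves an exposed object, or raises the optimal value by more than the number of objects in the image. The net excess over all rounds is bounded by the false alarms of the best detector plus the largest saving available from rejecting spies. If a fresh source object is exposed, then making it a spy forces every optimal detector to reject it. Detectors in $\cV$ reject few spies, so by symmetry exposure is rare, whatever the earlier backgrounds were. The full proof is in Appendix~\ref{app:main}.
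\end{proofsketch}

Equation~\ref{eq:main} contains no distance between source and target backgrounds. They enter only through the false alarms of the best detector in hindsight. When $\alpha>0$ and $m\le Cn/L$, the misses allowed to that detector cost $O(C\alpha)$ per image.

A label mistake requires a localization mistake or a misclassified object. For any $\hat g$ trained on the source sample, we therefore have
\begin{equation}\label{eq:label}
\E[M_n^Y]\le\E[M_n]+Cn\,\E[\cS(\hat g\ne g^*)]+\Delta_n(C)~.
\end{equation}

\begin{corollary}\label{cor:label}
Suppose that there are two categories, that $g^*$ lies in a known class $\cG$ of VC dimension at most $d\le m$, and that Assumptions~\ref{as:stream} and~\ref{as:sep} hold. There is a choice of $\hat g$ for which Algorithm~\ref{alg:main} with $\alpha=0$ has the following properties.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:overlap}, $\E[M_n^Y]\le7\Lambda(L+1+2Cn/m)$.
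\item[(ii)] If the stream is stationary and $d_2=\sum_z\cT_1(z)^2/\cS(z)$ is finite, then $n$ unlabeled target images yield a classifier with expected target error $O\big(L\Lambda/n+\Lambda/m+\sqrt{d_2\Lambda/m}\big)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The predictor of \citet{haussler1994} has $\E[\cS(\hat g\ne g^*)]\le d/(2m+1)$, which gives (i). For (ii), the inequality $(x-y)_+\le x^2/(4y)$ gives $\Delta_n(C)\le nd_2/(4C)$. Take $C=\max\{1,\sqrt{d_2m/\Lambda}\}$ in Equations~\ref{eq:main} and~\ref{eq:label}. Draw $t$ uniformly from $\{1,\dots,n\}$, and classify a test image by presenting it after the first $t-1$ unlabeled ones. The expected error is $\E[M_n^Y]/n$.
\end{proof}

The second moment $d_2$ also governs the bound of \citet[Proposition 2]{breitholtz2023}. Their bound is for squared loss and decays as $m^{-3/8}$ up to logarithms. It uses target annotations and the density ratio, and Corollary~\ref{cor:label} uses neither.

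\subsection{Streams That React to Predictions}

Assumption~\ref{as:stream} excludes an adversary who learns about the spies by watching the system. Call a stream \emph{reactive} if each $(X_t,W_t)$ is generated from the earlier images, objects and outputs $\hat W_s$, using randomness independent of the source. For such streams, we condition on the earlier outputs as well in the definition of $\cT_t$.

\begin{proposition}\label{prop:reactive}
Let $n\ge2$, $d$, $L$ and $C$ be known. There is a learner, drawing source objects on demand, such that on every reactive stream with $|W_t|\le L$ that satisfies Assumptions~\ref{as:overlap} and~\ref{as:sep},
\[
\E[M_n]=O\big(Ld\log(Cn)\log n\big)~.
\]
The expected number of source objects that it draws is $O\big((Cn+Ld)\,d\log(Cn)\log^2n\big)$.
\end{proposition}

\begin{proofsketch}
Run $O(\log n)$ groups of spies in parallel, and replace all of them whenever their predictions differ. As long as they agree, the outputs reveal little about any one group. See Appendix~\ref{app:reactive}.
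\end{proofsketch}

\section{The Value of Privileged Information in Each Domain}
\label{sec:value}

We now compare with learners that observe more, or less, than Algorithm~\ref{alg:main}. Take $\cZ$ infinite. Let $\cF^{(d)}$ consist of the detectors that reject at most $d$ regions, and let $\cG^{(d)}$ consist of the binary classifiers that assign category $1$ to at most $d$ regions. Both classes have VC dimension $d$. The lower bounds apply to randomized learners.

\subsection{Statistical Value of Target Annotations}
\label{sec:stat}

\begin{proposition}\label{prop:lower}
Let $m,n,d,C\ge1$, $\cF=\cF^{(d)}$ and $\cG=\cG^{(d)}$. In each case below, and for every learner, there is a stationary stream of single-region images satisfying Assumptions~\ref{as:stream}--\ref{as:sep} on which the stated bound holds.
\begin{enumerate}
\item[(i)] Without target annotations, $\E[M_n^Y]\ge\frac{Cdn}{12m}\ln\big(1+\frac{m}{Cd}\big)$.
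\item[(ii)] If $W_t$ is revealed after every round, $\E[M_n^Y]\ge\frac1{32}\min\{n,\ d+Cdn/m\}$.
\item[(iii)] If $\cF$ is replaced by any class of infinite VC dimension, $\E[M_n^Y]\ge n/9$, even if $W_t$ is revealed after every round.
\end{enumerate}
\end{proposition}

\begin{proofsketch}
In (i), a background region cannot be told from an object that the source sample happened to miss. In (ii) and (iii), a background region cannot be recognized when it first appears, and a box does not reveal the category of an object unseen in the source. See Appendix~\ref{app:lower}.
\end{proofsketch}

When $m\ge C^2d$, we have $m/(Cd)\ge\sqrt{m/d}$. Part (i) then matches the long-run error rate $O(C\Lambda/m)$ of Corollary~\ref{cor:label}, including its logarithm. In this sense, infinitely many drifting background regions are no harder than a fixed target with one region per image. By part (ii), annotating every past target image gains at most a factor $O(L\log(em/d))$ in the worst case. By part (iii) and Theorem~\ref{thm:main}, finite VC dimension characterizes the detector classes for which the fraction of localization mistakes can be made uniformly small.

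\subsection{What Cannot Be Left Out}
\label{sec:needed}

\begin{proposition}\label{prop:needed}
For all $m$ and $n$, each of the following holds on some stream that satisfies Assumptions~\ref{as:stream}--\ref{as:sep} with $L=C=1$ and $d\le6$.
\begin{enumerate}
\item[(i)] Any given learner that sees source images and labels, but no source boxes, has $\E[M_n^Y]\ge n/2$.
\item[(ii)] Any given learner that ignores past target images has $\E[M_n^Y]\ge n/3$.
\item[(iii)] Algorithm~\ref{alg:main} without the spy term has $M_n^Y=n$ with probability at least $0.99$, however ties are broken.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:needed}. Parts (i) and (ii) are familiar obstacles: a perfect spurious correlation, and learning from positive examples alone \citep{natarajan1987}. Part (iii) shows that Theorem~\ref{thm:main} cannot be obtained by rerunning the standard positive-unlabeled learner on the stream.

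\subsection{Computational Value of Target Annotations}
\label{sec:comp}

Algorithm~\ref{alg:main} relies on an optimization step that may be expensive. Some such cost is unavoidable under the following assumption, which we take from \citet{daniely2021}.

\begin{assumption}[Local pseudorandom generators]\label{as:prg}
For every $s>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw $\xi\in\{0,1\}^\nu$ uniformly, and draw $\nu^s$ independent uniform $k$-tuples $I$ of distinct indices in $\{1,\dots,\nu\}$. For large $\nu$, no randomized polynomial-time algorithm that is given the tuples distinguishes the bits $P(\xi_I)$ from independent uniform bits with advantage above $1/3$.
\end{assumption}

\begin{proposition}\label{prop:hard}
Let $\cF$ be the halfspaces on $\cZ=\{0,1\}^p$, and consider stationary streams satisfying Assumptions~\ref{as:stream}--\ref{as:sep}. If $W_t$ is revealed after each round, $\E[M_n]=O(p^2\log(2n))$ is achievable in time polynomial in the size of the data. Without target annotations, under Assumption~\ref{as:prg}, no learner guarantees $\E[M_n]\le\epsilon n$ with $m$, $n$ and running time polynomial in $p$, $C$ and $1/\epsilon$, even for single-region images.
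\end{proposition}

\begin{proofsketch}
We keep the tuples with one value of $P$ and pad them with random indices. The result is a source distribution that looks uniform, but vanishes outside a halfspace in quadratic features and dominates a constant multiple of the uniform distribution inside it. A learner that adapts to the uniform target would expose the difference. See Appendix~\ref{app:hard}.
\end{proofsketch}

\section{Related Work}

Privileged information was introduced by \citet{vapnik2009}. \citet{breitholtz2023} used it to identify the target risk without input overlap, and \citet{yamane2021} analyzed a similar problem with separate samples of $(X,W)$ and $(W,Y)$. Both need annotated inputs from the test distribution. Adaptation of detectors without target boxes is an established applied problem \citep{chen2018,yu2026}, as is adaptation to a changing test stream \citep{wang2022}. We know of no mistake bound in that literature for unrestricted backgrounds. When only images are labeled, the worst-case sample complexity grows logarithmically with the number of regions per image \citep{sabato2012}.

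A stationary stream with one region per image is an instance of positive-unlabeled learning. \citet{liu2002} analyzed the learner that minimizes the number of accepted unlabeled points. They also placed known positives, which they called spies, in the unlabeled set as a heuristic for choosing a threshold. The closest guarantee to ours is due to \citet{mansouri2025}. For i.i.d.\ single instances with a bounded density ratio, they show that $\tilde O(Cd/\epsilon)$ positive and $\tilde O(d/\epsilon)$ unlabeled examples suffice, and they prove Proposition~\ref{prop:lower}(i) in PAC form without the logarithm. Theorem~\ref{thm:main} attains these sample sizes, for bounded $L$, with adversarial backgrounds of any size. \citet{lee2026} allow the unlabeled sample to come from a fixed distribution that dominates the whole test distribution.

Smoothed online learning gives VC-type regret bounds when every input has a bounded density ratio and labels are revealed \citep{haghtalab2024}. Its oracle-efficient algorithms perturb the objective with samples from the base measure \citep{haghtalab2022,block2022}, much as our spies do. \citet{goel2023} allow adversarial inputs to be mixed with i.i.d.\ ones, but their learner sees the labels and may abstain. \citet{goldwasser2020} handle arbitrary test inputs in a batch, also by abstaining. Our learner gets no feedback and must answer in every round.

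Our proof combines a be-the-leader argument \citep{kalai2005} with the exchangeability argument behind the sampling lemma of \citet{gartner2001}. The replacement of spies in Proposition~\ref{prop:reactive} is in the spirit of sketch switching \citep{beneliezer2020}. Proposition~\ref{prop:hard} follows the method of \citet{daniely2021}, and is related to the hardness of learning halfspaces with Massart noise \citep{diakonikolas2022}.

\section{Discussion}

For regions of interest, privileged information plays different roles in the two domains. In the source, it says what an object is, and unlabeled data cannot replace it. In the target, under separability and object overlap and with a bounded number of objects per image, it improves the worst-case statistical guarantee by at most a logarithmic factor. It can, however, turn an intractable problem into a linear program.

Separability is a real restriction compared with DALUPI. If target backgrounds look like source objects, the first term of Equation~\ref{eq:main} is large, and target annotations may be indispensable. Near-duplicate boxes around an object must either be treated as objects, which increases $L$, or be counted as false alarms. Our results also do not cover privileged information that is not part of the input, such as binary attributes.

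The factor $L$ is not matched by our lower bounds, and we have no guarantee against an adversary who can read the source sample. Finally, our results are theoretical. The objective of Algorithm~\ref{alg:main} can be relaxed to a training loss for existing detectors, and it remains to be tested whether the spies retain their effect under approximate optimization.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Suppose for now that $\cV$ is nonempty. The functions $J_t$, $t\ge0$, take nonnegative integer values, so $J_t^*=\min_{f\in\cV}J_t(f)$ is attained. Define the set of exposed regions and the largest number of spies that can be rejected,
\[
E_t=\big\{z:\ z\notin f\text{ for some }f\in\cV\text{ with }J_{t-1}(f)\le J_{t-1}^*+L\big\}~,\qquad
r=\max_{f\in\cV}|\{j:u_j\notin f\}|~.
\]
If $\cV$ is empty, put $E_t=\emptyset$ and $r=0$. The set $E_t$ depends only on the source sample and $X_1,\dots,X_{t-1}$.

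\begin{lemma}\label{lem:path}
For any guards and spies, any stream with $|W_t|\le L$, and any $f\in\cV$,
\[
M_n\le B_n(f)+(L+1)r+2\sum_{t=1}^n|W_t\cap E_t|~.
\]
\end{lemma}

\begin{proof}
Let $\delta_t=J_t^*-J_{t-1}^*-|W_t|$, which is an integer. We claim that
\begin{equation}\label{eq:step}
\one[\hat W_t\ne W_t]\le\delta_t+2|W_t\cap E_t|~.
\end{equation}
This is clear if $\delta_t\ge1$, so assume $\delta_t\le0$. With $\gamma=J_{t-1}(f_t)-J_{t-1}^*\ge0$, we have
\[
\delta_t=\gamma+\ell_t(f_t)-|W_t|~.
\]
Hence both $\gamma$ and $\ell_t(f_t)$ are at most $|W_t|\le L$. The bound on $\gamma$ shows that every region rejected by $f_t$ is exposed, so $q=|W_t\setminus f_t|\le|W_t\cap E_t|$. The bound on $\ell_t(f_t)$ shows that no clipping occurs, so $\ell_t(f_t)=|\hat W_t|\le|W_t|$.

If $q=0$, then $\hat W_t\supseteq W_t$, and so $\hat W_t=W_t$ and $\delta_t=\gamma\ge0$. If $q\ge1$, then $|\hat W_t|\ge|W_t|-q$ gives $\delta_t\ge-q$, and the right side of Equation~\ref{eq:step} is at least $q$. This proves the claim.

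Now $J_0^*=(L+1)(m-r)$. Since $\ell_t(f)-|W_t|\le\min\{|f\cap(X_t\setminus W_t)|,L+1\}$, we also have
\[
J_n^*-\sum_t|W_t|\le J_n(f)-\sum_t|W_t|\le B_n(f)+(L+1)m~.
\]
Thus $\sum_t\delta_t\le B_n(f)+(L+1)r$, and summing Equation~\ref{eq:step} completes the proof.
\end{proof}

\begin{lemma}\label{lem:exposed}
If the spies are i.i.d.\ from $\cS$ and independent of $(a_1,\dots,a_m,X_1,\dots,X_{t-1})$, then $\E[\cS(E_t)]\le\E[r]/m$.
\end{lemma}

\begin{proof}
Condition on the guards and the past images. We may assume that $\cV\ne\emptyset$. Draw an independent $u_0\sim\cS$ and put
\[
J^+(f)=J_{t-1}(f)+(L+1)\one[u_0\in f]~,\qquad r^+=\max_{f\in\cV}|\{0\le j\le m:u_j\notin f\}|~.
\]
The function $J^+$ is symmetric in $u_0,\dots,u_m$. Let $H$ be the set of $j\in\{0,\dots,m\}$ such that every minimizer of $J^+$ over $\cV$ rejects $u_j$. Then $|H|\le r^+$.

If $u_0\in E_t$, some $f\in\cV$ has $J^+(f)\le J_{t-1}^*+L$. Every $f\in\cV$ that accepts $u_0$ has $J^+(f)\ge J_{t-1}^*+L+1$, so $0\in H$. By exchangeability,
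\[
\E[\cS(E_t)]=\P(u_0\in E_t)\le\P(0\in H)=\frac{\E|H|}{m+1}\le\frac{\E[r^+]}{m+1}~.
\]
Finally, take a detector attaining $r^+$ and delete a uniformly random index. On average, $r^+m/(m+1)$ rejected points remain. Hence $\E[r]\ge\E[r^+]\,m/(m+1)$.
\end{proof}

\begin{lemma}\label{lem:vc}
For $m\ge d$ and any tolerance $\tau\ge0$ in the definition of $\cV$, $\E[r]\le(\tau\ln2+\Lambda)/\ln(3/2)$.
\end{lemma}

\begin{proof}
Let $N_a(f)$ and $N_u(f)$ be the numbers of guards and spies that $f$ rejects, and let
\[
Z=\max_{f\in\cF\cup\{\cZ\}}\big(N_u(f)\ln(3/2)-N_a(f)\ln2\big)\ge0~.
\]
Then $r\ln(3/2)\le Z+\tau\ln2$. Swap each pair $(a_j,u_j)$ independently with probability $1/2$, which preserves the law of the sample. Condition on the sample before swapping. By Sauer's lemma, there are at most $1+(2em/d)^d\le e^\Lambda$ rejection patterns on it. Fix one pattern. A pair with zero, one or two rejected members contributes a factor $1$, $\frac12(\frac32+\frac12)=1$ or $\frac34$ to the expectation of $(3/2)^{N_u}2^{-N_a}$. Summing over patterns gives $\E[e^Z]\le e^\Lambda$, and Jensen's inequality gives $\E[Z]\le\Lambda$.
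\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f^\circ$ minimize $B_n$ over $\cF_\alpha$, chosen as a function of the stream. It is independent of the guards, so Markov's inequality gives
\[
\P(f^\circ\notin\cV)\le2^{-\tau}\,\E\big[2^{N_a(f^\circ)}\big]\le2^{-\tau}e^{\alpha m}\le1/m~.
\]
On this event we use $M_n\le n$, and otherwise we use Lemma~\ref{lem:path} with $f=f^\circ$.

Given the source sample and the past, $z$ lies in $W_t$ with probability $\cT_t(z)$, by Assumption~\ref{as:stream}. By Lemma~\ref{lem:exposed},
\[
\sum_t\E|W_t\cap E_t|=\E\sum_t\sum_{z\in E_t}\cT_t(z)\le C\sum_t\E[\cS(E_t)]+\Delta_n(C)\le\frac{Cn}{m}\E[r]+\Delta_n(C)~.
\]
Consequently,
\[
\E[M_n]\le\E[B_n(f^\circ)]+\Big(L+1+\frac{2Cn}{m}\Big)\E[r]+2\Delta_n(C)+\frac nm~.
\]
Since $\Lambda\ge\ln(4em)$, Lemma~\ref{lem:vc} gives $\E[r]\le4\alpha m+5\Lambda$. Also $n/m\le(2Cn/m)\Lambda$. This proves Equation~\ref{eq:main}. Under Assumptions~\ref{as:overlap} and~\ref{as:sep}, we have $\Delta_n(C)=0$, $f^*\in\cF_0$ and $B_n(f^*)=0$.
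\end{proof}

\section{Proof of Proposition~\ref{prop:reactive}}
\label{app:reactive}

Let $m=\max\{d,\lceil Cn/L\rceil\}$ and $K=\lceil2\log_2n\rceil$. Draw $m$ guards and define $\cV$ with $\tau=0$, so that $f^*\in\cV$ almost surely. Draw $K$ independent groups of $m$ spies. In each round, compute the prediction of Algorithm~\ref{alg:main} for every group, using all images so far and a fixed rule for ties. If the $K$ predictions agree, output their common value. Otherwise output $\emptyset$, replace all groups by fresh ones, and begin a new \emph{epoch}. Let $N$ be the number of rounds in which some group predicts wrongly. Both $M_n$ and the number of replacements are at most $N$.

Consider a ghost group with law $\cS^m$, independent of the whole interaction. Let $\mu_t$ be the probability that it predicts wrongly in round $t$, given the guards and the stream up to round $t$. Lemmas~\ref{lem:path}--\ref{lem:vc} apply to the ghost. Given the past images, objects and outputs, $W_t$ is independent of the guards and the ghost, so $\E|W_t\cap E_t|\le C\,\E[\cS(E_t)]$. Therefore
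\[
\E\sum_t\mu_t\le\Big(L+1+\frac{2Cn}{m}\Big)\frac{\Lambda}{\ln(3/2)}\le10L\Lambda~.
\]

Now condition on the guards and on all the randomness of the environment. The pair $(X_t,W_t)$ is then a function of the earlier outputs. Condition also on the outputs and replacement times before round $t$. Let $A_t\subseteq\cZ^m$ be the set of groups that would have reproduced the outputs in all completed rounds of the current epoch, and let $\pi_t=\cS^m(A_t)$. The current groups were drawn afresh when the epoch began, and the conditioning says of them exactly that each lies in $A_t$. So each has law $\cS^m(\cdot\mid A_t)$, and the conditional probability that one of them errs in round $t$ is at most $K\mu_t/\pi_t$.

It remains to bound $\P(\pi_t<1/2)$. Fix the history up to an epoch that begins in round $s\le t$. Different output sequences for rounds $s,\dots,t-1$ define disjoint sets $A$ of groups, since they prescribe different predictions on the same images in the first round where they differ. The probability that all $K$ groups lie in one such set of mass below $1/2$ is at most
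\[
\sum_{A:\ \cS^m(A)<1/2}\cS^m(A)^K\le2^{1-K}~.
\]
A union bound over $s$ gives $\P(\pi_t<1/2)\le n2^{1-K}$. Hence
\[
\E[N]\le2K\,\E\sum_t\mu_t+n^22^{1-K}\le20KL\Lambda+2~.
\]
The learner draws at most $m+Km(1+N)$ source objects. Since $\Lambda=O(d\log(Cn))$ and $Lm=O(Cn+Ld)$, both claims follow. \qed

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}

In each construction we draw the instance at random and bound the error of any learner in each round. Some instance then attains the bound. For a single-region image, a correct label reveals whether the region is an object. All objects have category $0$ unless stated otherwise.

\paragraph{Part (i).} Let $x=m/(Cd)$ and $b=\lceil8x/\ln(1+x)\rceil\ge8$. Take $d$ disjoint blocks of $b+1$ regions. In each block, independently, make one uniformly random region background and the other $b$ objects. The source puts mass $1/(Cdb)$ on each of these objects and the remaining mass on one extra object. Each target image is a uniformly random region from the blocks. The assumptions hold, and the images carry no information about the instance.

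Given the source sample, the background region of a block is uniform among the $v$ regions of that block that were not sampled. If $v\ge2$, any prediction is wrong on each of them with probability at least $1/v$. The error in each round is therefore at least $\P(v\ge2)/(b+1)$.

A given object is unsampled with probability
\[
q=\Big(1-\frac1{Cdb}\Big)^{2m}\ge e^{-4x/b}\ge(1+x)^{-1/2}~.
\]
Since $\ln(1+x)\le x/\sqrt{1+x}$, we have $bq\ge8$. Two given objects are both unsampled with probability at most $q^2$. The second moment method gives $\P(v\ge2)\ge(bq)^2/(bq+(bq)^2)\ge8/9$. As $b+1\le10x/\ln(1+x)$, the error in each round is at least $\ln(1+x)/(12x)$.

\paragraph{Part (ii).} We use two constructions. In the first, take a pool of $2(2m+n)+d$ regions and make $d$ of them, chosen uniformly, background. The source is uniform on the others. Let $\theta=\min\{1/3,d/n\}$. A target image is a uniformly random background region with probability $\theta$, and a draw from $\cS$ otherwise.

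Call a region new if it has appeared neither in the source sample nor in an earlier image. Given the observed past, the next region is a new object with probability at least $\frac23\cdot\frac12=\frac13$. It is a new background region with probability at most $\theta\le\frac13$. In both cases its identity is uniform among the new regions, by symmetry. So any learner errs in round $t\le n$ with at least the probability of meeting a new background region, which is
\[
\theta(1-\theta/d)^{t-1}\ge\theta(1-1/n)^{t-1}\ge\theta/e~.
\]
This gives $\E[M_n^Y]\ge\min\{n/3,d\}/e$.

In the second construction, every region is an object. Let $\eta=\min\{1/(Cd),1/(4m)\}$. Each of $d$ regions has source mass $\eta$, target mass $C\eta$ and an independent uniform binary category. In both domains, the remaining mass lies on one extra region. Each of the $d$ regions is absent from the source sample with probability at least $1-2m\eta\ge1/2$, and its category is then independent of all observations. So $\E[M_n^Y]\ge nCd\eta/4=\min\{n/4,Cdn/(16m)\}$. The larger of the two bounds is at least $\frac1{32}\min\{n,d+Cdn/m\}$.

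\paragraph{Part (iii).} Use the first construction of part (ii) with $n$ background regions, on a pool shattered by $\cF$. This gives $n/(3e)\ge n/9$. \qed

\section{Proof of Proposition~\ref{prop:needed}}
\label{app:needed}

\paragraph{Part (i).} Let $\cF=\{\{z\},\{z'\}\}$, draw $f^*$ uniformly from $\cF$, and give both regions the same category. Every source image is $\{z,z'\}$. Each target image is $\{z\}$ or $\{z'\}$ with equal probability. The observations are independent of $f^*$, and the two choices of $f^*$ give different labels to every target image.

\paragraph{Part (ii).} For such a learner every round is like the first. Apply the first construction in the proof of Proposition~\ref{prop:lower}(ii) with $d=1$ and $\theta=1/3$. Its error in the first round is at least $1/3$.

\paragraph{Part (iii).} Let $\cS$ be uniform on a set of $Q$ objects. For each object $y$ and integer $s\ge1$, add a background region $b_{s,y}$. The class contains the detector $f^*$ that accepts exactly the objects. It also contains the detectors $f_{s,y}$, where $f_{s,y}$ rejects exactly
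\[
\{y,\ b_{s,y}\}\cup\{b_{s',y'}:s'<s,\ y'\ne y\}~.
\]
On seven regions, the pattern of $f_{s,y}$ is determined by comparing $s$ with seven integers and testing $y$ for equality with seven objects. So there are at most $15\cdot8+1<2^7$ patterns, and $d\le6$.

Let $X_t=\{z_t,b_{t,z_t}\}$, with $z_t$ i.i.d.\ from $\cS$. For large $Q$, with probability at least $0.99$, the $z_t$ are distinct and none is a guard. Then $f_{t,z_t}$ lies in $\cV$ and rejects $t+1$ of the $2t$ regions in the first $t$ images. No detector rejects two objects, so one that does equally well must reject some $z_j$, $j\le t$, and all $t$ background regions. It then has the form $f_{s,z_j}$. Rejecting $b_{j,z_j}$ forces $s=j$, and rejecting $b_{t,z_t}$ then forces $j=t$. Thus $f_{t,z_t}$ is the unique minimizer in round $t$, and it finds no object in $X_t$. \qed

\section{Proof of Proposition~\ref{prop:hard}}
\label{app:hard}

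\paragraph{With annotations.} In round $t$, find by linear programming a halfspace that is correct on all regions of all earlier images. There are $2^{O(p^2)}$ halfspaces on $\{0,1\}^p$. By a union bound, the chosen one has image-level error above $\epsilon$ with probability at most $2^{O(p^2)}e^{-\epsilon(t-1)}$. Its expected error is therefore $O(p^2/t)$, and we sum over $t$.

\paragraph{Without annotations.} Suppose that a learner exists, with $2m$, $n$ and running time at most $(pC/\epsilon)^c$ for an integer $c\ge1$. Take $k$ and $P$ from Assumption~\ref{as:prg} with $s=2c+2$. The predicate $P$ cannot be constant, so $A=\{v\in\{0,1\}^k:P(v)\ne P(1,\dots,1)\}$ is nonempty. Write $|v|$ for the number of ones in $v$, and set
\[
j_-=\min_{v\in A}|v|~,\qquad j_+=k+\max_{v\in A}|v|\le2k-1~,\qquad C=(2k)^k~,\qquad\epsilon=3^{-3k}/100~.
\]
We use as regions the subsets $z\subseteq\{1,\dots,\nu\}$ of size $2k$, encoded as $\one_z\one_z^\top\in\{0,1\}^p$ with $p=\nu^2$. Let $\cU$ be their uniform distribution. For a seed $\xi$, let
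\[
f_\xi=\big\{z:(|\xi_z|-j_-)(j_+-|\xi_z|)\ge0\big\}~.
\]
The condition is quadratic in $\one_z$, so $f_\xi$ is a halfspace in the encoding. Target images are $\{z\}$ with $z\sim\cU$, and $z$ is an object if $z\in f_\xi$.

With probability $1-o(1)$, between $0.4\nu$ and $0.6\nu$ bits of $\xi$ are ones. Fix such a seed. For large $\nu$, every pattern on $j\le2k$ random distinct indices then has probability at least $3^{-j}$. Since $j_+<2k$, background regions have $\cU$-mass at least $\beta=3^{-2k}$.

To draw a source object, take a uniform $k$-tuple $I$ conditioned on $\xi_I\in A$, add $k$ uniformly random further indices, and forget the order. Let $q(z)$ be the fraction of $k$-tuples of distinct elements of $z$ whose pattern lies in $A$. The source distribution is
\[
\cS(z)=\cU(z)\,q(z)/\bar q~,\qquad\text{where }\bar q=\E_\cU[q]\in[3^{-k},1]~.
\]
A set $z$ contains a tuple with pattern $v$ exactly when $|v|\le|\xi_z|\le|v|+k$. These intervals all contain $k$, so their union over $v\in A$ is $[j_-,j_+]$. Hence $q(z)>0$ exactly when $z\in f_\xi$, and then $q(z)\ge1/C$. It follows that $\cS(f_\xi)=1$, that $\cU(z)\le C\cS(z)$ on $f_\xi$, and that $\cS\le3^k\cU$. In particular, Assumptions~\ref{as:stream}--\ref{as:sep} hold.

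We now build a distinguisher. It keeps the tuples whose bit differs from $P(1,\dots,1)$ and pads them as above. Since $C$ and $\epsilon$ are constants, $2m=O(\nu^{2c})$. So with probability $1-o(1)$ it obtains $2m+\nu$ regions, for either kind of bits. It gives the first $2m$ to the learner, picks $t$ uniformly from $\{1,\dots,n\}$, and runs the learner on $t-1$ target images that it generates itself, stopping it if the time bound is exceeded. Freezing the learner's state and random bits gives a rule $h$ that accepts or rejects a region presented in round $t$. The distinguisher estimates the rejection rate of $h$ on $\nu$ fresh draws from $\cU$, and on the $\nu$ unused padded regions. It answers ``pseudorandom'' if the first estimate exceeds the second by more than $\beta/2$.

If the bits are uniform, the padded regions are i.i.d.\ from $\cU$. The two rates are then equal, and this answer has probability $o(1)$. If the bits are $P(\xi_I)$, the padded regions are i.i.d.\ from $\cS$ given $\xi$. The expected error of $h$ under $\cU$ is then at most $\epsilon$, so its error is at most $10\epsilon$ with probability at least $0.9$. In that case,
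\[
\cU(h\text{ rejects})-\cS(h\text{ rejects})\ge\beta-10\epsilon-3^k\cdot10\epsilon\ge0.8\,\beta~.
\]
By Hoeffding's inequality, the distinguisher has advantage at least $0.9-o(1)$. It runs in polynomial time, which contradicts Assumption~\ref{as:prg}. \qed

\end{document}
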